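# A SHORT PROOF THAT THE PROJECTIVE LEGENDRE TRANSFORM STRAIGHTENS KARMARKAR'S TRAJECTORIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the trajectories of the continuous form of Karmarkar's algorithm, for a linear program with $m$ inequality constraints whose feasible polytope is bounded and has the origin as a strictly feasible point. Lagarias proved that a rational map $\psi$, the projective Legendre transform, takes the interior of this polytope bijectively onto the interior of its polar, and takes the trajectories to line segments. We derive both facts from one factorization of the gradient of a logarithmic barrier. Its zeros give the bijection. Its derivative at a zero shows that, for the objective function $\langle c,x\rangle-c_0$ and a suitable time parameter, the point $y=\psi(x)$ moves according to the linear equation $m\dot y=c_0y-c$. The proof uses only calculus and elementary convexity.

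## 1. Introduction

Consider the linear program in $\mathbf R^n$

$$
\begin{cases}\text{minimize } \ell(x)=\langle c,x\rangle-c_0,\\ s_j(x)=\langle a_j,x\rangle-b_j\ge 0,\qquad 1\le j\le m.\end{cases}\tag{1.1}
$$

Let $\mathsf H$ be its list of constraints and $P$ its feasible polytope. As in [L], we assume throughout that *$P$ is bounded and $0$ is strictly feasible*, so that every $b_j<0$. We also assume that $\ell$ is not identically zero, and call it *normalized* if its minimum on $P$ is $0$. Redundant constraints and degenerate programs are allowed. The interior of the polar polytope $P^\circ$ is

$$
\operatorname{Int}P^\circ=\{y:\langle y,z\rangle<1\text{ for all }z\in P\}.
$$

At an interior point $x$, Karmarkar's algorithm [K] applies a projective transformation that makes $x$ the center of the constraints. It then takes a steepest descent direction for the transformed program and transports it back. The integral curves of the resulting field $v$, defined in §2C, are the *$P$-trajectories*.

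Lagarias [L] introduced the *projective Legendre transform*

$$
\psi(x)=\frac{\phi(x)}{N(x)},\qquad\text{where}\quad \phi(x)=-\sum_{j=1}^m\frac{a_j}{s_j(x)},\quad N(x)=m+\langle\phi(x),x\rangle .\tag{1.2}
$$

He proved that $\psi$ is a bijection from $\operatorname{Int}P$ to $\operatorname{Int}P^\circ$. His main theorem says that $\psi$ maps each $P$-trajectory of a normalized objective function onto an open chord of $P^\circ$ ending at the pole of the hyperplane $\ell=0$ [L, Theorems 3.2 and 6.1]. He also stated, without proof, a version for objective functions that are not normalized.

We prove these results together. The idea is that $v(x)$ is defined by applying two inverse matrices to the transformed cost vector, one a Hessian and the other a Jacobian. For the centering transformation $z\mapsto z/(1-\langle y,z\rangle)$, the product of the Hessian and the Jacobian is $m\,D\psi(x)$, and the transformed cost vector is $c-c_0\psi(x)$. The definition of $v$ therefore reads

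$$
m\,D\psi(x)\,v(x)=c_0\psi(x)-c,\tag{1.3}
$$

and the field on the right has straight trajectories. The product is identified without multiplying out either matrix.

The proof in [L] moves a given trajectory into central position. It relies on three theorems from [BL1, BL2, BL3]:

- $P$-trajectories are projectively invariant.
- The central $P$-trajectory is a trajectory of the affine scaling algorithm.
- The map $\phi$ straightens that affine scaling trajectory.

It also needs the transformation law of $\psi$ under general projective maps, verified there in three cases, and a theorem of Klee on adjoint transformations.

Two other routes can be assembled from the work of Bayer and Lagarias. One represents $P$-trajectories as radial projections of affine scaling trajectories on a cone [BL1], as Monteiro also does [M], and then applies the theory of the Legendre transform on that cone [BL2]. The other sends the optimal hyperplane to infinity and identifies Karmarkar's method with Newton's method on an unbounded polyhedron [BL3]. Each of these routes first proves a theorem comparing $v$ with a second vector field, then integrates that field, and then translates the answer back. The proof given here needs no comparison theorem and no second field.

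Several of our ingredients are known. Projective centering is due to Karmarkar [K], and was worked out for inequality constraints by Freund [F] and by Lagarias [L]. Our factorization (3.2) is a rearrangement of the calculation in Case 1 of the proof of [L, Theorem 4.1]. Deducing bijectivity from the existence and uniqueness of centers also follows [L]. The cancellation of an inverse Hessian against the derivative of a gradient is the mechanism behind the linearization of affine scaling in [BL2], and of general Hessian gradient flows in [ABB]. The step added here is to differentiate the factorization at its zero while holding the centering transformation fixed. This step replaces all the results listed above.

One sign should be noted. The pole of $\{x:\langle c,x\rangle=c_0\}$ is $c/c_0$, whereas [L, Theorem 6.1] prints it as $-c/c_0$. The former is correct. For example, the constraints $1\pm x\ge0$ give $\psi(x)=x$, and the trajectory for $\ell(x)=x+1$ ends at $-1=c/c_0$.

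Definitions are collected in §2, and the theorem is proved in §3. The remaining sections are supplements: §4 checks that the definition of $v$ agrees with Karmarkar's original one, and §5 recovers the interpretation of the trajectories in Hilbert geometry.

## 2. Centers, projective transformations, and the projective scaling field

**A. Centers.** The *logarithmic barrier* of $\mathsf H$ is $f=-\sum_j\log s_j$. Since $P$ is bounded, the $a_j$ span $\mathbf R^n$, so the Hessian $\nabla^2f=\sum_j a_ja_j^T/s_j^2$ is positive definite. Also $f\to+\infty$ at the boundary of $P$. Hence $f$ has exactly one critical point in $\operatorname{Int}P$, the *center* of $\mathsf H$.

**B. Projective transformations.** For $y\in\operatorname{Int}P^\circ$ put

$$
d_y(x)=1-\langle y,x\rangle,\qquad \Phi_y(x)=\frac{x}{d_y(x)}.
$$

The map $\Phi_y$ is a diffeomorphism from the half-space $d_y>0$ onto the half-space $d_{-y}>0$, with inverse $\Phi_{-y}$. The transformed constraints and objective function are

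$$
s_j^y(u)=\langle a_j-b_jy,u\rangle-b_j,\qquad \ell^y(u)=\langle c-c_0y,u\rangle-c_0.\tag{2.1}
$$

They are characterized by

$$
s_j^y\circ\Phi_y=s_j/d_y,\qquad \ell^y\circ\Phi_y=\ell/d_y.\tag{2.2}
$$

The convex set $\{u:\text{all }s_j^y(u)\ge0\}$ meets the open half-space $d_{-y}>0$ in the nonempty compact set $\Phi_y(P)$. Being connected, it equals $\Phi_y(P)$. Thus §2A applies to the transformed constraints and their barrier $f_y=-\sum_j\log s_j^y$. We say that $\Phi_y$ *centers* a point $x\in\operatorname{Int}P$ if $\nabla f_y(\Phi_y(x))=0$.

**C. The projective scaling field.** Given $x\in\operatorname{Int}P$, take $y$ such that $\Phi_y$ centers $x$. We shall see that there is exactly one such $y$. Following [L, (5.4)], define

$$
v(x)=-\,D\Phi_y(x)^{-1}\,\bigl[\nabla^2f_y(\Phi_y(x))\bigr]^{-1}(c-c_0y).\tag{2.3}
$$

A *$P$-trajectory* is a maximal integral curve of $v$ in $\operatorname{Int}P$.

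The definition in [L] permits any centering transformation $\Phi$ that is *admissible*, meaning that its denominator does not vanish on $P$. This gives the same direction. Indeed, scaling the denominator to equal $1$ at the origin, we have

$$
\Phi(x)=\frac{Ax+\beta}{d_y(x)}=M\Phi_y(x)+\beta,\qquad M=A+\beta y^T,
$$

with $y\in\operatorname{Int}P^\circ$ and $M$ invertible. The affine map $u\mapsto Mu+\beta$ takes center to center. It replaces the Jacobian $J$, Hessian $B$ and cost vector $\tilde c$ in (2.3) by $MJ$, $M^{-T}BM^{-1}$ and $M^{-T}\tilde c$, which leaves $J^{-1}B^{-1}\tilde c$ unchanged.

In [L] the transformed objective function is given the sign that makes it positive at the current point. This agrees with (2.2) wherever $\ell>0$, hence on all of $\operatorname{Int}P$ when $\ell$ is normalized. Where $\ell<0$, that convention reverses $v$.

## 3. The projective Legendre transform makes the flow linear

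**Theorem 3.1.** *Suppose that the program* (1.1) *has a bounded feasible polytope $P$, that all $b_j<0$, and that $\ell\not\equiv0$.*

(i) *The map $\psi$ is a bijection from $\operatorname{Int}P$ onto $\operatorname{Int}P^\circ$, and $\Phi_y$ centers $x$ if and only if $y=\psi(x)$.*

(ii) *The map $\psi$ is a diffeomorphism, and $m\,D\psi(x)\,v(x)=c_0\psi(x)-c$ for all $x\in\operatorname{Int}P$.*

(iii) *Let $x_0\in\operatorname{Int}P$ and $y_0=\psi(x_0)$. Then $\psi$ maps the $P$-trajectory through $x_0$ onto the intersection of $\operatorname{Int}P^\circ$ with*

$$
\{c/c_0+\lambda(y_0-c/c_0):\lambda>0\}\quad\text{if }c_0\ne0,\qquad\qquad y_0+\mathbf Rc\quad\text{if }c_0=0 .
$$

*If $\ell$ is normalized, then $c_0<0$ and $c/c_0\in\partial P^\circ$. The image is then the entire open chord of $P^\circ$ through $y_0$ with endpoint $c/c_0$, traversed toward that endpoint.*

*Proof.* (i) For $x\in\operatorname{Int}P$ and $z\in P$, the relation $s_j(z)=s_j(x)+\langle a_j,z-x\rangle$ gives

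$$
\sum_{j=1}^m\frac{s_j(z)}{s_j(x)}=N(x)-\langle\phi(x),z\rangle .\tag{3.1}
$$

The left side is positive, for if every $s_j$ vanished at $z$, then $P$ would be an unbounded cone with apex $z$. Taking $z=0$ gives $N(x)=-\sum_j b_j/s_j(x)>0$. The right side of (3.1) is therefore $N(x)(1-\langle\psi(x),z\rangle)$, and its positivity shows that $\psi(x)\in\operatorname{Int}P^\circ$.

For every $x\in\operatorname{Int}P$ and every $y\in\operatorname{Int}P^\circ$, formulas (2.1) and (2.2) give the factorization

$$
\boxed{\ \nabla f_y(\Phi_y(x))=-d_y(x)\sum_{j=1}^m\frac{a_j-b_jy}{s_j(x)}=d_y(x)\,N(x)\,\bigl(\psi(x)-y\bigr).\ }\tag{3.2}
$$

The scalar $d_y(x)N(x)$ is positive, so $\Phi_y$ centers $x$ exactly when $\psi(x)=y$. Each $f_y$ has exactly one critical point, so each $y$ has exactly one preimage under $\psi$.

(ii) Hold $y$ fixed and differentiate (3.2) with respect to $x$ at the point where $\psi(x)=y$. The last factor vanishes there, so the derivative of the scalar factor does not contribute. The value of the scalar factor is $N(x)-\langle\phi(x),x\rangle=m$. Hence

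$$
\nabla^2f_y(\Phi_y(x))\,D\Phi_y(x)=m\,D\psi(x).\tag{3.3}
$$

The left side is invertible, so the bijection $\psi$ is a diffeomorphism. Substituting (3.3) into the definition (2.3) gives

$$
v(x)=-\bigl(m\,D\psi(x)\bigr)^{-1}\bigl(c-c_0\psi(x)\bigr),
$$

as required.

(iii) By (ii), $\psi$ carries $P$-trajectories onto the maximal solutions in $\operatorname{Int}P^\circ$ of $m\dot y=c_0y-c$. The solution in $\mathbf R^n$ through $y_0$ is

$$
y(t)=\frac c{c_0}+e^{c_0t/m}\Bigl(y_0-\frac c{c_0}\Bigr)\quad(c_0\neq0),\qquad\qquad y(t)=y_0-\frac tm\,c\quad(c_0=0).
$$

By convexity, the times at which it lies in $\operatorname{Int}P^\circ$ form a single interval. This proves the first assertion.

If $\ell$ is normalized, it is positive on $\operatorname{Int}P$, so $c_0=-\ell(0)<0$. The function $\langle c/c_0,z\rangle=1+\ell(z)/c_0$ then has maximum $1$ on $P$, which means that $c/c_0\in\partial P^\circ$. A ray from a boundary point through an interior point contains the whole open chord on its line. Finally, $y(t)\to c/c_0$ as $t\to+\infty$ because $c_0<0$. $\square$

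## 4. Agreement with Karmarkar's direction on the simplex

Karmarkar's own description of the direction uses the slacks as variables. Its equivalence with (2.3) is known [BL3]. We include a proof, so that Theorem 3.1 is established here under either definition.

At the current point $x$, Karmarkar maps $P$ into the simplex $\{k\in\mathbf R^m:k\ge0,\ \sum_j k_j=m\}$ by

$$
k_j(z)=\frac{s_j(z)}{s_j(x)\,h(z)},\qquad h(z)=\frac1m\sum_{i=1}^m\frac{s_i(z)}{s_i(x)}.
$$

His transformed objective function is $\ell/h$, regarded as a linear function of $k$. He takes its Euclidean steepest descent direction within the affine hull of $k(P)$, and pulls it back to $x$.

Put $y=\psi(x)$ and $u_0=\Phi_y(x)$. By (3.1), $h=d_y/d_y(x)$. Hence (2.2) gives

$$
k=E\circ\Phi_y,\qquad \ell/h=d_y(x)\,\ell^y\circ\Phi_y,\qquad\text{where } E(u)=\bigl(s_j^y(u)/s_j^y(u_0)\bigr)_{j=1}^m .
$$

The map $E$ is affine, and $(DE)^TDE=\nabla^2f_y(u_0)$ by the formula for the Hessian in §2A. In the coordinate $u$, the steepest descent direction is therefore a positive multiple of $-[\nabla^2f_y(u_0)]^{-1}(c-c_0y)$. Its pullback by $\Phi_y$ is a positive multiple of $v(x)$. Thus the two definitions give the same oriented curves.

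## 5. The trajectories as chords of a Hilbert metric

The Hilbert distance between distinct points $y_1,y_2\in\operatorname{Int}P^\circ$ is

$$
\log\frac{\|q_1-y_2\|\,\|q_2-y_1\|}{\|q_1-y_1\|\,\|q_2-y_2\|},
$$

where $q_1,y_1,y_2,q_2$ lie in this order on a line and $q_1,q_2\in\partial P^\circ$. Hilbert [H] showed that this is a metric for which line segments are shortest paths. Let $\rho_{\mathsf H}$ be its pullback to $\operatorname{Int}P$ under $\psi=\psi_{\mathsf H}$. The following corollary recovers [L, Theorems 4.1 and 7.1].

**Corollary 5.1.** *Suppose that $P$ is bounded and all $b_j<0$.*

(i) *The $P$-trajectories of normalized objective functions are exactly the preimages under $\psi_{\mathsf H}$ of the open chords of $P^\circ$. In particular, they are shortest paths for $\rho_{\mathsf H}$.*

(ii) *Let $\Phi(z)=(Az+\beta)/d_p(z)$ be admissible, with $0\in\operatorname{Int}\Phi(P)$. Let $\mathsf H'$ consist of the transformed constraints, defined by $s_j'\circ\Phi=s_j/d_p$. Then*

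$$
\psi_{\mathsf H}=\Phi^*\circ\psi_{\mathsf H'}\circ\Phi,\qquad\text{where}\quad\Phi^*(w)=\frac{A^Tw+p}{1-\langle w,\beta\rangle},
$$

*and $\Phi$ is an isometry from $\rho_{\mathsf H}$ to $\rho_{\mathsf H'}$.*

*Proof.* (i) One inclusion is Theorem 3.1(iii). Conversely, a chord with endpoint $q\in\partial P^\circ$ arises from the normalized objective function $1-\langle q,z\rangle$.

(ii) Fix $x$ and put $w=\psi_{\mathsf H'}(\Phi(x))$. We have

$$
d_p(z)\sum_j\frac{s_j'(\Phi(z))}{s_j'(\Phi(x))}=d_p(x)\sum_j\frac{s_j(z)}{s_j(x)}.
$$

Applying (3.1) on both sides shows that the affine function

$$
d_p(z)\bigl(1-\langle w,\Phi(z)\rangle\bigr)=1-\langle w,\beta\rangle-\langle A^Tw+p,z\rangle
$$

is a positive constant multiple of $1-\langle\psi_{\mathsf H}(x),z\rangle$. Comparing coefficients gives $1-\langle w,\beta\rangle>0$ and $\psi_{\mathsf H}(x)=\Phi^*(w)$.

By Theorem 3.1(i), the projective map $\Phi^*$ is therefore a bijection between the interiors of the two polar polytopes. It preserves cross-ratios, and hence Hilbert distances. $\square$

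Taking $\Phi$ to be a translation shows that $\rho_{\mathsf H}$ does not depend on which interior point serves as the origin. The metric is thus defined for every bounded, strictly feasible system of constraints, and it is invariant under all admissible projective transformations.
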